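\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Efficient estimation of shape from R\'enyi entropies under unknown volume-preserving distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It has been proposed to estimate the shape parameter of the multivariate Student and Pearson type II distributions from their R\'enyi entropies. These entropies are unchanged by every volume-preserving map, so we suppose that the sample is seen only after an unknown nonlinear volume-preserving distortion of $\R^m$. We construct an estimator, based on nearest neighbour distances alone, which is asymptotically equivalent to an efficient parametric estimator computed from the undistorted sample. It requires the observed density to have $\beta>m/4$ derivatives, with bounds that may deteriorate polynomially in the tails, and it requires no moments. The same construction gives a goodness-of-fit statistic with a chi-square limit when the shape is unknown. For $m\geq3$ we prove that the threshold $m/4$ is sharp, and that the minimax rate for $\beta\leq m/4$ is $N^{-4\beta/(4\beta+m)}$.
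\end{abstract}

\section{Introduction}
\label{sec:intro}

The R\'enyi entropy of order $q\neq1$ of a density $f$ on $\R^m$ is
\begin{equation}\label{eq:renyi}
H_q(f)=\frac{1}{1-q}\log G_q(f),\qquad G_q(f)=\int_{\R^m}f^q(x)\,dx,
\end{equation}
and $H_1$ is the differential entropy. Under a covariance constraint, $H_q$ is maximized by a Student, Gaussian or Pearson type II distribution whose shape is determined by $q$. Cadirci, Evans, Leonenko and Seleznjev \cite{cels} built test statistics from the gap between this maximum and a nearest neighbour estimate of $H_q$. They also proposed to estimate the shape by minimizing the gap, and left the theory of this method open.

Our starting point is that the sample covariance drops out of their minimization. Their estimator sees only the function $q\mapsto H_q$, which does not change when the data are moved by a volume-preserving map $\Phi$. Its natural model is therefore
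\begin{equation}\label{eq:model}
X_i=\Phi(Y_i),\qquad i=1,\ldots,N,
\end{equation}
where the $Y_i$ are unobserved Student or Pearson II vectors and $\Phi$ is unknown. Examples of such maps are incompressible and Hamiltonian flows, recursive systems $x_j=y_j+F_j(x_1,\ldots,x_{j-1})$, and the networks of \cite{dinh}. The map $\Phi$ is not identifiable, and estimators based on kurtosis or on the elliptical likelihood are in general inconsistent.

In this paper we determine how accurately the shape can be recovered in this model. If the density of $X$ has smoothness $\beta>m/4$, then \emph{nothing is lost}: the parametric information bound is attained from nearest neighbour distances alone (Theorem~\ref{thm:main}). This holds in every dimension, for all degrees of freedom, and in fact for every regular radial family. If $m\geq3$ and $\beta\leq m/4$, no estimator attains the bound uniformly, and we find the minimax rate (Theorem~\ref{thm:rate}). We also prove that the estimator of \cite{cels} is consistent in this model, and give a test of the composite hypothesis with an explicit null limit. We do not derive the limit law of the original statistics of \cite{cels}.

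Efficient inference on the degrees of freedom for affine $\Phi$ is treated by Ley and Neven \cite{ley}. The use of $q\mapsto H_q$ to describe shape goes back to Song \cite{song}; see also \cite{lps}. Efficient estimation of a single integral functional of a density has been studied in \cite{bickelritov}, \cite{laurent} and \cite{gine}, by counting close points in \cite{kallberg}, and with weighted nearest neighbours in \cite{bsy} and \cite{bs}. The threshold $m/4$ and the rate $N^{-4\beta/(4\beta+m)}$ are familiar from that problem \cite{bickelritov,birge,kerk,tchetgen}. The lower bounds proved there do not apply here, because in our model the entropies of \emph{all} orders are fixed exactly by two parameters, and the usual perturbations leave the model. Theorem~\ref{thm:main} is an instance of adaptive estimation in the sense of Stein and Bickel \cite{bickel}; we know of no earlier efficiency theory for \eqref{eq:model}.

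Section~\ref{sec:maxent} describes the model and treats the estimator of \cite{cels}. Section~\ref{sec:eest} gives estimators of tapered R\'enyi functionals. Section~\ref{sec:htest} contains the test and the efficient estimator. Section~\ref{sec:rates} establishes the minimax rates.

\section{Maximum entropy distributions and their rearrangements}
\label{sec:maxent}

For $\theta=(s,c)\in(-1,2/m)\times(0,\infty)$ let
\begin{equation}\label{eq:family}
g_\theta(x)=c\left(1+sb\|x\|^2\right)_+^{-1/s},
\end{equation}
where $b=b(\theta)>0$ makes the integral equal to one. For $s=0$ we take the Gaussian density $c\exp(-b\|x\|^2)$. The value $s=2/(\nu+m)$ gives the Student distribution with $\nu>0$ degrees of freedom, and $s=-1/\gamma$ gives the Pearson II distribution with exponent $\gamma>1$. For $s<2/(m+2)$, $g_\theta$ is the unique maximizer of $H_{1-s}$ among densities with its mean and covariance \cite{johnson}. (The relation $\nu=2/(1-q)-m$ is printed without the factor $2$ in \cite{cels} and corrected in \cite{celms}.)

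Throughout, $V_m$ is the volume of the unit ball, $|A|$ is the Lebesgue measure of $A$, and $C$ denotes constants that may change from line to line. We write
\[
\Lambda(x)=\log\frac{e^x-1}{x}=\log\int_0^1e^{xt}\,dt.
\]
Then $\Lambda'>0$, $\Lambda''>0$, and all derivatives of positive order are bounded.

\subsection{R\'enyi entropy and Fisher information}

\begin{lemma}\label{lem:ratio}
The ratio $G_3(g_\theta)/G_2(g_\theta)^2$ depends only on $s$, and has a continuous positive derivative on $(-1,2/m)$.
\end{lemma}

\begin{proof}
Up to a factor free of $q$, $G_q(g_\theta)$ equals $c^qB(m/2,q/s-m/2)$, $c^qq^{-m/2}$ or $c^qB(m/2,1-q/s)$, according as $s>0$, $s=0$ or $s<0$. Since $(\log\Gamma)''(x)=\int_0^\infty te^{-xt}(1-e^{-t})^{-1}dt$, in all three cases
\[
\frac{\partial^2}{\partial q^2}\log G_q=\int_0^\infty v\,\kappa(sv)e^{-qv}\,dv,\qquad
\kappa(x)=\frac{e^{mx/2}-1}{1-e^{-x}}=\frac m2e^{\Lambda(mx/2)-\Lambda(-x)}.
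\]
As $G_1=1$, we get $\log(G_3/G_2^2)=\int_0^\infty\kappa(sv)e^{-v}(1-e^{-v})^2v^{-1}dv$. Finally, $0<\kappa'\leq C\kappa$.
\end{proof}

\begin{definition}\label{def:regular}
Let $\Theta\subset\R^d$ be open. Densities $g_\theta$, $\theta\in\Theta$, form a \emph{regular radial family} if
\begin{enumerate}
\item $g_\theta(x)$ is a continuous non-increasing function of $\|x\|$, strictly decreasing while positive, and $g_\theta(0)$ is continuous in $\theta$;
\item $\theta\mapsto\sqrt{g_\theta}$ is injective and continuously differentiable in $L^2$, with non-singular Fisher information $I(\theta)$.
\end{enumerate}
The score is then radial, so it is a function of the value of the density. We write it as $\ell_\theta(g_\theta(x))$.
\end{definition}

The family \eqref{eq:family} is regular. Indeed, for $Y\sim g_\theta$ the variable $v=-\log(g_\theta(Y)/c)$ has density proportional to $e^{-(1-s)v}\{(e^{sv}-1)/s\}^{m/2-1}$. Up to centring and a non-singular linear map, the two scores are $(1-e^{-sv})/s$ and $(e^{-sv}-1+sv)/s^2$. Hence $I(\theta)$ is finite, non-singular and continuous for $-1<s<2/m$. Since $g_\theta(x)$ is continuously differentiable in $\theta$ for every $x$, this implies continuous differentiability of $\sqrt{g_\theta}$ in $L^2$ \cite[Proposition 2.1.1]{bkrw}.

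In the Student case, with $B\sim\mathrm{Beta}(\nu/2,m/2)$, the score for $\nu$ is $\frac12\log B$ plus a constant and the score for scale is affine in $B$. In the Pearson case, with $B\sim\mathrm{Beta}(\gamma+1,m/2)$, the corresponding variables are $\log B$ and $1/B$. Regressing the first score on the second gives the information for shape when the scale is unknown:
\begin{align*}
I_S(\nu)&=\tfrac14\left[(\log\Gamma)''\left(\tfrac\nu2\right)-(\log\Gamma)''\left(\tfrac{\nu+m}2\right)\right]-\frac{m(\nu+m+2)}{2\nu(\nu+m)^2},\\
I_P(\gamma)&=(\log\Gamma)''(\gamma+1)-(\log\Gamma)''\left(\gamma+1+\tfrac m2\right)-\frac{m(\gamma-1)}{\gamma^2(2\gamma+m)}.
\end{align*}

\subsection{Rearrangements}

\begin{definition}
A density $f$ is a \emph{rearrangement} of $g_\theta$, written $f\in\mathcal R_\theta$, if $|\{f>t\}|=|\{g_\theta>t\}|$ for all $t>0$.
\end{definition}

If $X\sim f\in\mathcal R_\theta$ and $Y\sim g_\theta$, then $f(X)$ and $g_\theta(Y)$ have the same law, and $H_q(f)=H_q(g_\theta)$ for all $q$. In model \eqref{eq:model}, $f=g_\theta\circ\Phi^{-1}\in\mathcal R_\theta$. Since \eqref{eq:family} is closed under dilations, the classes $\mathcal R_\theta$ contain all the corresponding elliptical densities.

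Let $X_1,\ldots,X_N$ be independent with density $f$, and let $\rho_{i,k,N}$ be the distance from $X_i$ to its $k$th nearest neighbour. The estimator of $H_{1-s}$ from \cite{lps} is
\begin{equation}\label{eq:lps}
\hat H_N(s)=\frac1s\log\frac{\Gamma(k)}{\Gamma(k+s)}+\frac1s\log\left(\frac1N\sum_{i=1}^N\left[(N-1)V_m\rho_{i,k,N}^m\right]^s\right),
\end{equation}
extended to $s=0$ by continuity. Let $H^{\max}(s)$ be the maximum of $H_{1-s}$ over densities with identity covariance, and let $\hat C_N$ be the sample covariance. The statistic of \cite{cels} is
\[
W_N(s)=\tfrac12\log\det\hat C_N+H^{\max}(s)-\hat H_N(s),\qquad -1\leq s<s^*=\frac2{m+2}.
\]
Its minimizer does not depend on $\hat C_N$.

\begin{proposition}\label{prop:original}
Let $k\geq2$, let $f\in\mathcal R_\theta$ with $\theta=(s_0,c)$ and $s_0<s^*$, and suppose that $\E\|X\|^r<\infty$ for some $r>2$. Then every minimizer of $W_N$ converges to $s_0$ in probability.
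\end{proposition}

\begin{proof}
By \cite[Theorems 2.2, 2.3 and Lemma 3.1]{py}, $\hat H_N(s)\to H_{1-s}(f)$ in probability in each of the following cases: $-1<s<0$ and $f$ is bounded; $0<s<1$, $G_{1-s}(f)<\infty$ and $X$ has a moment of order above $ms/(1-s)$; or $\E(N\rho_{1,k,N}^m)^{sp}$ is bounded for some $p>1$. The first two cases cover $(-1,0)\cup(0,s^*]$. The third covers $s=-1$, because $\Prob(NV_m\rho_{1,k,N}^m\leq t)\leq(ct)^k$. The second term of \eqref{eq:lps} is non-decreasing in $s$ and its limit is continuous, so the convergence is uniform on $[-1,s^*]$.

Now $H_{1-s}(f)=H_{1-s}(g_\theta)$. By the maximum entropy principle applied to $g_\theta$, the continuous function $H^{\max}(s)-H_{1-s}(g_\theta)$ is at least $-\frac12\log\det\Cov(Y)$, with equality only at $s_0$. It remains to note that $H^{\max}(s)=-\log(\nu-2)+O(1)\to\infty$ as $s\uparrow s^*$.
\end{proof}

\section{Statistical estimation of tapered R\'enyi functionals}
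\label{sec:eest}

Fix a real radial Schwartz function $K$ whose Fourier transform equals one for $\|\xi\|\leq1$ and zero for $\|\xi\|\geq2$. For $h>0$ put $K_h=h^{-m}K(\cdot/h)$, $u_h=K_h*u$ and
\[
|u|_{\beta,p}=\sup_{h>0}h^{-\beta}\|u-u_h\|_p.
\]
Then $\|u\|_p+|u|_{\beta,p}$ is one of the equivalent norms of the Besov space $B^\beta_{p,\infty}$, and for every integer $r\geq1$,
\begin{equation}\label{eq:jackson}
\|u-u_h\|_p\leq C\min\{\|u\|_p,\ h^r\|\nabla^ru\|_p\}.
\end{equation}
Comparing Fourier supports, we have for $u,v,w\in L^2\cap L^\infty$,
\begin{equation}\label{eq:orth}
\int(u-u_h)v_a=0\quad(a\geq2h),\qquad\int(u-u_h)v_aw_{a'}=0\quad(a,a'\geq4h).
\end{equation}

\begin{definition}\label{def:smooth}
Let $\beta>0$ and let $L$ be a positive function on $(0,1]$. A density $f$ belongs to $\mathcal S(\beta,L)$ if for every $\eps\in(0,1]$ there is a function $v$ with
\[
0\leq v\leq f,\qquad v=f\text{ on }\{f>\eps\},\qquad|v|_{\beta,2}\leq L(\eps).
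\]
We call $L$ \emph{polynomial} if $L(\eps)=A\eps^{-A}$ for some $A>0$.
\end{definition}

\begin{remark}\label{rem:diffeo}
Let $g_\theta$ be given by \eqref{eq:family}, let $\Phi$ be any volume-preserving $C^r$ diffeomorphism, and let $f=g_\theta\circ\Phi^{-1}$. Take $v=\chi(f/\eps)f$, where $\chi$ increases smoothly from $0$ on $[0,1/2]$ to $1$ on $[1,\infty)$. Then $v$ is $C^r$ with compact support, so $f\in\mathcal S(r,L)$ for some $L$.

If the derivatives of $\Phi$ up to order $r$ grow at most polynomially, then $L$ can be taken polynomial. To see this, note that $\{g_\theta\geq\eps/2\}$ is a ball of volume at most $2/\eps$, on which the derivatives of $g_\theta$ and $\Phi$ are bounded by powers of $1/\eps$. The same is true of the derivatives of $\Phi^{-1}$ on the image of this ball, because $|\det D\Phi|=1$.
\end{remark}

For a function $A$ of $n$ points, let $U[A]$ be the average of $A(X_{i_1},\ldots,X_{i_n})$ over all $n$-tuples of distinct indices. We estimate $G_{j+1}(f)$ by
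\[
\hat G_{j+1}=U\Big[\prod_{r=1}^jK_h(x_0-x_r)\Big],\qquad\hat G_1=1.
\]
This is a kernel version of the estimator in \cite{kallberg}. It is the average over $i$ of a normalized elementary symmetric polynomial in the values of $K_h$ at the radii $\rho_{i,1,N},\ldots,\rho_{i,N-1,N}$. In particular it depends only on nearest neighbour distances.

A \emph{taper} with threshold $\eps_0>0$ and degree $j\geq0$ is the function
\[
\psi(t)=t^je^{-1/(t-\eps_0)}\quad(t>\eps_0),\qquad\psi(t)=0\quad(t\leq\eps_0).
\]
We put $G_\psi(f)=\int f\psi(f)$ and $\phi(t)=(t\psi(t))'$. Fix $M>0$, and take
\[
J=\lceil(\log N)^3\rceil,\qquad h=(J^9/N)^{1/m}.
\]
Let $\pi(t)=\sum_{j\leq J}a_jt^j$ be the Chebyshev expansion of $\psi$ on $[-M,M]$, truncated at degree $J$, and define
\[
\hat G_\psi=\sum_{j=0}^Ja_j\hat G_{j+1}.
\]

\begin{theorem}\label{thm:linear}
Let $\beta>m/4$ and let $L$ be arbitrary. Uniformly over $f\in\mathcal S(\beta,L)$ with $\|K\|_1\|f\|_\infty\leq M$,
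\[
\hat G_\psi-G_\psi(f)=\frac1N\sum_{i=1}^N\left[\phi(f(X_i))-\E\phi(f(X))\right]+R_N,\qquad N\,\E R_N^2\to0.
\]
\end{theorem}

\begin{remark}
Estimating an approximating polynomial without bias is an idea of \cite{lepski}, and the bias bound of order $h^{2\beta}$ for $G_2$ is in \cite{gine}. The taper confines the smoothness requirement to the region where $f$ is not small. Our choices of $J$ and $h$ are made for the proof and are not tuned for finite samples.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We use the following bound here and in Section~\ref{sec:rates}. If $h_1\geq\cdots\geq h_l$ and $w$ is bounded, then
\begin{equation}\label{eq:product}
\E\Big(\int w(x)\prod_{r=1}^lK_{h_r}(x-X_r)\,dx\Big)^2\leq C^l\|w\|_\infty^2(h_1\cdots h_{l-1})^{-m}.
\end{equation}
Indeed, the left side is at most $\|w\|_\infty^2\iint\prod_r\E|K_{h_r}(x-X)K_{h_r}(x'-X)|\,dx\,dx'$. The $r$th factor is at most $\|f\|_\infty\|K\|_2^2h_r^{-m}$, and the last has integral $\|K\|_1^2$.

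\smallskip
\emph{Higher order terms.} The periodic function $\psi(M\cos t)$ is of Gevrey class $2$, so its $n$th Fourier coefficient is $O(e^{-\sqrt n/C})$. With supremum norms on $[-M,M]$, this and Markov's inequality for polynomials give
\[
\|\pi-\psi\|+\|\pi'-\psi'\|\leq C/N,\qquad\|\pi^{(l)}\|\leq C^{l+1}J^{2l}.
\]
Note that $|f_h|\leq M$. Write $K_h(x_0-x)=f_h(x_0)+\bar K(x_0,x)$ and expand the products, to obtain
\[
\hat G_\psi=\sum_{l=0}^JU[A_l],\qquad A_l(x_0,\ldots,x_l)=\frac{\pi^{(l)}(f_h(x_0))}{l!}\prod_{r=1}^l\bar K(x_0,x_r).
\]
For $l\geq1$ let $B_l(x_1,\ldots,x_l)=\E A_l(X,x_1,\ldots,x_l)$. Both $A_l-B_l$ and $B_l$ have mean zero in each variable separately. For any such function $A$ of $n\leq N/2$ points,
\[
\E\,U[A]^2\leq\binom Nn^{-1}\E A^2\leq n!\,(2/N)^n\,\E A^2.
\]
We have $\E(A_l-B_l)^2\leq\E A_l^2\leq(\|\pi^{(l)}\|/l!)^2(Ch^{-m})^l$. The function $B_l$ is obtained by centring, in each variable, the integral in \eqref{eq:product} with $w=f\pi^{(l)}(f_h)/l!$, and centring does not increase the second moment. Since $J^4/(Nh^m)=J^{-5}$, it follows that
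\[
N\,\E\,U[A_l-B_l]^2\leq(CJ^{-5})^l,\qquad N\,\E\,U[B_l]^2\leq CJ^4(CJ^{-5})^{l-1}.
\]
Summing the $L^2$ norms gives
\begin{equation}\label{eq:hoeffding}
N\,\E\left(\hat G_\psi-U[A_0]-U[B_1]\right)^2\leq C/J.
\end{equation}

\smallskip
\emph{Bias.} The mean of $U[A_0]+U[B_1]$ is $\int f\psi(f_h)+O(1/N)$. Take $\eps=\min\{1,\eps_0/(3+\|K\|_1)\}$, let $v$ be as in Definition~\ref{def:smooth}, and put $e=f-v$. Then $0\leq e\leq\eps$, and $v\leq\eps$ wherever $e>0$. Let $u=f\psi'(f)=v\psi'(v)$. A smooth function vanishing at zero maps bounded subsets of $B^\beta_{2,\infty}\cap L^\infty$ into bounded subsets of $B^\beta_{2,\infty}$ \cite[Theorem 2.87]{bcd}, so $|u|_{\beta,2}\leq C$.

For $p>\max\{2,2\beta\}$ and $a>0$ we have $\|v-v_a\|_p^p\leq C\|v-v_a\|_2^2\leq Ca^{2\beta}$. Thus $v$ is bounded in $B^{2\beta/p}_{p,\infty}$. As $2\beta/p<1$, this gives $\|v-v(\cdot-t)\|_p^p\leq C\|t\|^{2\beta}$, and hence
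\begin{equation}\label{eq:jump}
|\{x:v(x)-v(x-t)>\eps\}|\leq C\|t\|^{2\beta}.
\end{equation}

Let $D=\{f>2\eps\}$. Outside $D$ we have $\psi(f)=u=0$, and $\psi(f_h)\neq0$ forces $v_h>3\eps\geq v+\eps$. This can happen only on a set of measure $O(h^{2\beta})$. On $D$ we have $f=v$, and by \eqref{eq:jump},
\[
\int_D|e_h|\leq\eps\int|K_h(t)|\,|\{x\in D:e(x-t)>0\}|\,dt\leq Ch^{2\beta}.
\]
By Taylor's formula and \eqref{eq:orth},
\begin{align*}
\int f\psi(f_h)-G_\psi(f)&=\int_Dv\,[\psi(v_h)-\psi(v)]+O(h^{2\beta})\\
&=\int(u-u_{2h})(v_h-v)+O(h^{2\beta})=O(h^{2\beta}).
\end{align*}
This is $o(N^{-1/2})$ because $\beta>m/4$.

\smallskip
\emph{Linear term.} Up to a constant, $U[A_0]+U[B_1]$ is the sample mean of the function $\pi(f_h)+K_h*(f\pi'(f_h))$. Its distance in $L^2(f)$ from $\phi(f)=\psi(f)+u$ is at most
\[
C\left(N^{-1}+\|f-f_h\|_2+\|u-u_h\|_2\right).
\]
This tends to zero uniformly, since $\|f-f_h\|_2\leq L(\eps')h^\beta+C\sqrt{\eps'}$ for every $\eps'\in(0,1]$.
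\end{proof}

\section{Hypothesis tests and point estimation}
\label{sec:htest}

In this section $\{g_\theta\}$ is any regular radial family. Let $\Theta_1\subset\Theta$ be compact, let $c_*=\min_{\Theta_1}g_\theta(0)$, and take $M\geq\|K\|_1\max_{\Theta_1}g_\theta(0)$. Enumerate as $\psi_1,\psi_2,\ldots$ the tapers of all degrees with thresholds $c_*/2,c_*/3,\ldots$, and let $\phi_i(t)=(t\psi_i(t))'$. For fixed $n$ and $Y\sim g_\theta$ put
\[
\bG(\theta)=\big(G_{\psi_i}(g_\theta)\big)_{i\leq n},\qquad
\hat\bG=\big(\hat G_{\psi_i}\big)_{i\leq n},\qquad
\Omega(\theta)=\Cov\big(\phi_i(g_\theta(Y))\big)_{i\leq n}.
\]
The map $\theta\mapsto g_\theta$ is locally bounded in $L^\infty$ and continuously differentiable in $L^1$. By dominated convergence, $\Omega$ is continuous and $\bG$ is continuously differentiable. The $i$th row of its derivative $\dot\bG$ is $\Cov\big(\phi_i(g_\theta(Y)),\ell_\theta(g_\theta(Y))\big)$.

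Let $\ell_{\theta,n}$ be the projection of $\ell_\theta$ on the span of $1,\phi_1,\ldots,\phi_n$, in the $L^2$ space of the law of $g_\theta(Y)$. Its covariance matrix is
\[
I_n(\theta)=\dot\bG^{\top}\Omega^{-1}\dot\bG.
\]

\begin{lemma}\label{lem:dense}
On $\Theta_1$, $\Omega$ is non-singular and $I_n\to I$ uniformly. For all large $n$ there is a constant $C$ such that $\|\theta-\theta'\|\leq C\|\bG(\theta)-\bG(\theta')\|$ on $\Theta_1$.
\end{lemma}

\begin{proof}
The law of $g_\theta(Y)$ has support $[0,g_\theta(0)]$. If $\sum a_i\phi_i$ is constant there, the constant is zero, and so $\sum a_i\psi_i=0$ on $(0,c_*)$. Just above the smallest threshold only tapers with that threshold are non-zero, so their coefficients vanish. Continuing upwards, all $a_i$ vanish. Thus $\Omega$ is non-singular.

Let $\chi\in C_c^\infty(0,\infty)$, and let $\psi$ be a taper of degree zero in our list whose threshold lies below the support of $\chi$. Then $t^{-1}\int_0^t\chi=p(t)\psi(t)$ with $p$ smooth on $[0,M]$. Approximate $p$ by polynomials in $C^1[0,M]$. This shows that $\chi$ is a uniform limit of linear combinations of the $\phi_i$. As $g_\theta(Y)>0$ almost surely, their span is dense in $L^2$. Hence $\operatorname{tr}(I-I_n)\downarrow0$, and the convergence is uniform by Dini's theorem.

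The same approximation shows that, for a density $f\leq M$, the numbers $G_{\psi_i}(f)$ determine $\int\chi(t)|\{f>t\}|\,dt$ for every $\chi$. Therefore
\begin{equation}\label{eq:determine}
G_{\psi_i}(f)=G_{\psi_i}(g_\theta)\text{ for all }i\quad\Longrightarrow\quad f\in\mathcal R_\theta.
\end{equation}
Once $I_n$ is non-singular on $\Theta_1$, $\dot\bG$ has full rank there. The last assertion then holds for $\|\theta-\theta'\|<\eta$, for some $\eta>0$ which serves for all larger $n$. The remaining pairs form a compact set, and each is separated by some $G_{\psi_i}$, by \eqref{eq:determine} and Definition~\ref{def:regular}. So finitely many indices separate them all.
\end{proof}

\subsection{A test with unknown shape}

To test the hypothesis that $f\in\mathcal R_\theta$ for some $\theta$, we use
\[
D_N=\min_{\vartheta\in\Theta_1}N\big(\hat\bG-\bG(\vartheta)\big)^{\top}\Omega(\vartheta)^{-1}\big(\hat\bG-\bG(\vartheta)\big).
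\]
Let $\hat\theta_{N,n}$ be a measurable minimizer. This is the generalized method of moments \cite{hansen}. Approaching the information bound by adding moment conditions is also classical \cite{chamberlain}.

\begin{theorem}\label{thm:test}
Let $\Theta_0$ be a compact subset of the interior of $\Theta_1$, and let $n>d$ be so large that $I_n$ is non-singular on $\Theta_1$ and the last assertion of Lemma~\ref{lem:dense} holds.
\begin{enumerate}
\item Let $\beta>m/4$ and let $L$ be arbitrary. Uniformly over $\theta\in\Theta_0$ and $f\in\mathcal R_\theta\cap\mathcal S(\beta,L)$, $D_N$ converges in distribution to $\chi^2_{n-d}$, and
\begin{equation}\label{eq:fixed-n}
\sqrt N(\hat\theta_{N,n}-\theta)=\frac1{\sqrt N}\sum_{i=1}^NI_n(\theta)^{-1}\ell_{\theta,n}(f(X_i))+o_P(1).
\end{equation}
\item If $\|K\|_1\|f\|_\infty\leq M$ and $f\notin\bigcup_{\theta\in\Theta_1}\mathcal R_\theta$, then $D_N\to\infty$ in probability for all $n\geq n_0(f)$.
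\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Delta=\sqrt N(\hat\bG-\bG(\theta))$. For $f\in\mathcal R_\theta$ we have $G_{\psi_i}(f)=G_{\psi_i}(g_\theta)$, and $f(X)$ has the law of $g_\theta(Y)$. By Theorem~\ref{thm:linear} and the boundedness of the $\phi_i$ on $[0,M]$, $\Delta$ is uniformly asymptotically $N(0,\Omega(\theta))$. Comparing the criterion at $\hat\theta_{N,n}$ and at $\theta$, and using Lemma~\ref{lem:dense}, we get $\sqrt N(\hat\theta_{N,n}-\theta)=O_P(1)$. At $\vartheta=\theta+t/\sqrt N$ the criterion equals
\[
(\Delta-\dot\bG t)^{\top}\Omega^{-1}(\Delta-\dot\bG t)+o_P(1)
\]
uniformly for bounded $t$, with the matrices evaluated at $\theta$. This quadratic is uniformly strictly convex. Its minimizer is $I_n^{-1}\dot\bG^{\top}\Omega^{-1}\Delta$, which gives \eqref{eq:fixed-n}. Its minimum is the squared length of the projection of $\Omega^{-1/2}\Delta$ on a subspace of dimension $n-d$, which gives the limit of $D_N$.

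For the second part, \eqref{eq:hoeffding} does not use smoothness, and $f_h\to f$ in $L^2$. Hence $\hat G_{\psi_i}\to G_{\psi_i}(f)$ in probability. By \eqref{eq:determine} and compactness, for large $n$ the limit of $\hat\bG$ lies at a positive distance from $\bG(\Theta_1)$.
\end{proof}

\subsection{Efficient point estimation}

\begin{theorem}\label{thm:main}
For every regular radial family there is an estimator $\hat\theta_N$, depending only on the nearest neighbour distances, with the following property. For every compact $\Theta_0\subset\Theta$, every $\beta>m/4$ and every polynomial $L$,
\begin{equation}\label{eq:efficient}
\sqrt N(\hat\theta_N-\theta)=\frac1{\sqrt N}\sum_{i=1}^NI(\theta)^{-1}\ell_\theta(f(X_i))+o_P(1)
\end{equation}
uniformly over $\theta\in\Theta_0$ and $f\in\mathcal R_\theta\cap\mathcal S(\beta,L)$. In particular, $\sqrt N(\hat\theta_N-\theta)$ is uniformly asymptotically $N(0,I(\theta)^{-1})$.
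\end{theorem}

\begin{remark}
In model \eqref{eq:model} we have $f(X_i)=g_\theta(Y_i)$. The right side of \eqref{eq:efficient} is then the expansion of any efficient estimator computed from $Y_1,\ldots,Y_N$. By the H\'ajek--Le Cam theorem, a statistician who is told $\Phi$ can do no better in the local asymptotic minimax sense. The theorem also applies to a non-radial family whose symmetric decreasing rearrangements form a regular family, with $I(\theta)$ the information of the latter.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The covariance matrix of $I_n^{-1}\ell_{\theta,n}-I^{-1}\ell_\theta$ is $I_n^{-1}-I^{-1}$. Exhaust $\Theta$ by compact sets $\Theta^{(r)}$, each contained in the interior of the next. Apply Theorem~\ref{thm:test} with $\Theta_0=\Theta^{(r)}$ and $\Theta_1=\Theta^{(r+1)}$, choosing $n=n_r$ by Lemma~\ref{lem:dense} so that $\operatorname{tr}(I_n^{-1}-I^{-1})\leq r^{-3}$ on $\Theta^{(r)}$.

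By \eqref{eq:fixed-n} and Chebyshev's inequality, there are integers $N_1<N_2<\cdots$ with the following property. For $N\geq N_r$, $\theta\in\Theta^{(r)}$ and
\[
f\in\mathcal R_\theta\cap\mathcal S\left(m/4+1/r,\ r\eps^{-r}\right),
\]
the remainder in \eqref{eq:efficient} for the $r$th estimator exceeds $2/r$ in norm with probability at most $2/r$. Let $\hat\theta_N$ be the $r$th estimator when $N_r\leq N<N_{r+1}$. For $\beta'\leq\beta$ we have $|v|_{\beta',2}\leq\max\{|v|_{\beta,2},C\|v\|_2\}$, so each class in the statement is contained in the $r$th class for all large $r$. This proves \eqref{eq:efficient}. The central limit theorem holds uniformly because Definition~\ref{def:regular} makes the squared scores uniformly integrable on compact sets.
\end{proof}

Combining Theorems~\ref{thm:test} and~\ref{thm:main} with Remark~\ref{rem:diffeo} and the delta method, we obtain the following.

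\begin{corollary}\label{cor:student}
In model \eqref{eq:model}, let $Y_i$ be Student with $\nu>0$ or Pearson II with $\gamma>1$, with unknown scale. Let $\Phi$ be an unknown volume-preserving $C^r$ diffeomorphism, where $r>m/4$ is an integer.
\begin{enumerate}
\item If the derivatives of $\Phi$ grow at most polynomially, then in distribution
\[
\sqrt N(\hat\nu_N-\nu)\to N\left(0,1/I_S(\nu)\right)\quad\text{or}\quad\sqrt N(\hat\gamma_N-\gamma)\to N\left(0,1/I_P(\gamma)\right).
\]
\item With no growth condition, and $\theta$ interior to $\Theta_1$, $D_N$ has the limit $\chi^2_{n-2}$ and $\hat\theta_{N,n}$ is asymptotically normal for each large $n$. Its efficiency does not depend on $\Phi$, and tends to one as $n\to\infty$.
\end{enumerate}
\end{corollary}

\section{Rates of convergence}
\label{sec:rates}

We return to the family \eqref{eq:family}. For a compact set $\Theta_0$ and a constant $L$, let $\mathcal B(\beta,L)$ consist of the densities $f\in\bigcup_{\theta\in\Theta_0}\mathcal R_\theta$ with $|f|_{\beta,2}\leq L$ and $|f|_{\beta,3}\leq L$. Write $s(f)$ for the shape of $f$. Taking $v=f$ in Definition~\ref{def:smooth} shows that Theorem~\ref{thm:main} applies to $\mathcal B(\beta,L)$ when $\beta>m/4$.

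\begin{theorem}\label{thm:rate}
Let $0<\beta\leq m/4$ and $r_N=N^{-4\beta/(4\beta+m)}$.
\begin{enumerate}
\item There is an estimator $\tilde s_N$ such that, for every $L$,
\[
\sup_{f\in\mathcal B(\beta,L)}\E\left(\tilde s_N-s(f)\right)^2=O(r_N^2).
\]
\item Let $m\geq3$, and let $\Theta_0$ have an interior point $(s,c)$ with $s>0$. There are $c_0,L_0>0$ such that, for $L\geq L_0$ and all large $N$, every estimator $\tilde s$ satisfies
\[
\sup_{f\in\mathcal B(\beta,L)}\Prob\left(|\tilde s-s(f)|\geq c_0L^{2m/(4\beta+m)}r_N\right)\geq\frac14.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
At $\beta=m/4$ the lower bound is $c_0LN^{-1/2}$, which contradicts \eqref{eq:efficient} for large $L$. Hence for $m\geq3$, parametric efficiency is attainable uniformly on every $\mathcal B(\beta,L)$ if and only if $\beta>m/4$. We claim no lower bound for $m\leq2$, where every $C^1$ distortion is already above the threshold.
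\end{remark}

\subsection{Proof of the upper bound}

Let $U(a_1,\ldots,a_l)=U\left[\int\prod_rK_{a_r}(x-x_r)\,dx\right]$, which has mean $\int\prod_rf_{a_r}$. Put
\[
h=N^{-2/(4\beta+m)},\qquad h_0=16N^{-1/m},\qquad h_1=\sqrt{hh_0},
\]
so that $h\leq h_1\leq h_0/4$ and $h^{2\beta}=r_N$. We estimate $G_2$ and $G_3$ by
\[
\tilde G_2=U(h,h),\qquad\tilde G_3=U(h_1,h_1,h_1)+3U(h_0,h,h)-3U(h_0,h_1,h_1).
\]
The use of several resolutions for a cubic functional follows \cite{kerk} and \cite{tchetgen}. By Hoeffding's decomposition and \eqref{eq:product}, each of these $U$-statistics has variance at most
\[
C\left(N^{-1}+N^{-2}h^{-m}+N^{-3}(hh_0)^{-m}\right)\leq Cr_N^2.
\]

For $w=1$ or $w=f_{h_0}$, \eqref{eq:orth} gives
\begin{equation}\label{eq:quadbias}
\int w(f^2-f_h^2)=\int w\,(f+f_h-2f_{4h})(f-f_h)=O(h^{2\beta}).
\end{equation}
This bounds the bias of $\tilde G_2$. Now put $w=f_{h_0}$, $u=f_{h_1}$, $\bar u=f_{4h_1}$ and $e=f-u$. By \eqref{eq:orth}, $\bar u^2-2\bar uw$ is orthogonal to $e$, so
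\[
\int\left[f^3-u^3-3w(f^2-u^2)\right]=\int\left[3(u-\bar u)(u+\bar u-2w)e+3(u-w)e^2+e^3\right].
\]
By H\"older's inequality this is $O(h_1^{2\beta}h_0^\beta)$, which is $O(h^{2\beta})$ because $h_0^2\leq Ch$. Together with \eqref{eq:quadbias}, this bounds the bias of $\tilde G_3$.

Finally, replace $(\tilde G_2,\tilde G_3)$ by a nearest point of the compact set of values $(G_2(g_\theta),G_3(g_\theta))$, $\theta\in\Theta_0$. On this set $s$ is a Lipschitz function, by Lemma~\ref{lem:ratio}. \qed

\subsection{Proof of the lower bound}

We construct a random exact rearrangement of a Student density with shape $(1-\delta)s$ which cannot be distinguished from the Student density with shape $s$. Put
\[
h=(L^2N)^{-2/(4\beta+m)},\qquad\delta=c_1L^2h^{2\beta}=c_1L^{2m/(4\beta+m)}r_N,\qquad T=(\log N)^2,
\]
where $c_1>0$ will be small. Fix an integer $P$ with $4\beta P>4\beta+m$. The constants below do not depend on $L$ or $c_1$, although the required size of $N$ does.

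We write $x=e^y\omega$, so that $dx=mV_me^{my}\,dy\,d\omega$, where $d\omega$ is the uniform law on the unit sphere. Radial functions are regarded as functions of $y$. Let $\langle y\rangle=1+|y|$. A smooth function is \emph{tempered} if it and each of its derivatives are $O(\langle y\rangle^C)$ uniformly in $N$, where $C$ may depend on the order of the derivative.

\smallskip
\emph{Step 1: two Student densities.} The densities with parameters $(s,c)$ and $((1-\delta)s,c)$ have the form
\[
g(y)=c(1+b_0e^{2y})^{-1/s},\qquad g^\delta(y)=c(1+b_\delta e^{2y})^{-1/((1-\delta)s)},
\]
where $b_\delta$ is smooth in $\delta$. All derivatives of positive order of $\log g$, $\log g^\delta$ and $\log|g'|$ are bounded. Define $\sigma(w)$ by $g^\delta(\sigma(w))=g(w)$. With $\lambda=\log(1+b_0e^{2w})$,
\[
2(\sigma(w)-w)=\log\frac{(1-\delta)b_0}{b_\delta}+\Lambda((1-\delta)\lambda)-\Lambda(\lambda).
\]
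This is bounded above, so Taylor's formula in $\delta$ gives
\begin{equation}\label{eq:target}
e^{m(\sigma(w)-w)}=1+\sum_{i=1}^P\delta^iQ_i(w)+O\left(\delta^{P+1}\langle w\rangle^{P+1}\right)
\end{equation}
with tempered $Q_i$. Here $Q_1=\mathrm{const}-\frac m2\lambda\Lambda'(\lambda)$ decreases strictly from a finite limit to $-\infty$.

Let $\varpi(w)=e^{mw}|g'(w)|$. It is asymptotic to a multiple of $e^{(m+2)w}$ at $-\infty$ and of $e^{-\nu w}$ at $+\infty$. For every small $\delta$,
\[
1=\int_0^c|\{g^\delta>t\}|\,dt=V_m\int e^{m\sigma(w)}|g'(w)|\,dw.
\]
Hence $\int Q_i\varpi=0$, and we may define
\[
R_i(w)=\frac1{\varpi(w)}\int_{-\infty}^wQ_i\varpi=-\frac1{\varpi(w)}\int_w^\infty Q_i\varpi.
\]
The two expressions show that $R_i$ grows at most polynomially. It is tempered because $R_i'=Q_i-(\log\varpi)'R_i$. Since $Q_1$ changes sign once, $R_1$ is positive. It tends to $Q_1(-\infty)/(m+2)>0$ at $-\infty$ and to $\infty$ at $+\infty$. Thus $\inf R_1>0$.

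\smallskip
\emph{Step 2: a random field with the same law on every sphere.} Take a maximal family of disjoint geodesic caps of radius $h$ on the unit sphere; their number is of order $h^{1-m}$. On the $j$th cap use normal coordinates $v\in\R^{m-1}$. Since $m\geq3$, we can put
\[
\zeta_j(\omega)=h^{-1}(v_1+\mathrm iv_2)\,\chi(\|v\|/h),
\]
where $\chi\in C_c^\infty(0,1)$ is fixed, non-zero and takes values in $[0,1]$. Let $\zeta_j=0$ off the cap.

Let $\xi_{jl}$, $l\in\mathbb Z$, be independent and uniform on $\{0,1\}$. Fix $\alpha\in C_c^\infty(-1,2)$ with $\alpha=1$ on $[0,1]$, and define
\[
\varphi_j(y)=\pi\sum_l\xi_{jl}\,\alpha(y/h-l),\qquad Z(y,\omega)=\operatorname{Re}\sum_j\zeta_j(\omega)e^{\mathrm i\varphi_j(y)}.
\]
Then $|Z|\leq1$, and the derivatives of $Z$ of order $r$ are $O(h^{-r})$.

Multiplying $\zeta_j$ by a complex number of modulus one amounts to rotating its cap. Therefore the law $\mu$ of $Z(y,\cdot)$ under $d\omega$ is symmetric and depends neither on $y$ nor on $\xi$. Its moments satisfy $\mu_{2l}\leq1$ and $\mu_2\geq1/C$.

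Let the \emph{cell} $(j,l)$ be the product of $[lh,(l+1)h)$ and the $j$th cap. On this cell $Z$ depends only on $\xi_{j,l-1}$, $\xi_{jl}$ and $\xi_{j,l+1}$, and it changes sign when $\xi_{jl}$ is flipped.

\smallskip
\emph{Step 3: the amplitude.} Let $\mathcal D=g'(w)^{-1}\,d/dw$. For smooth $u$,
\[
\mathcal D\left[u\,(g')^je^{mw}\right]=(g')^{j-1}e^{mw}\left[u'+(m+jg''/g')u\right].
\]
Applying this repeatedly gives
\begin{equation}\label{eq:operators}
\mathcal D^{2l-1}\left[u\,(g')^{2l-1}e^{mw}\right]=e^{mw}\,\varpi^{-1}(\varpi\,\mathcal L_lu)',
\end{equation}
where $\mathcal L_l$ is a linear differential operator with tempered coefficients and $\mathcal L_1$ is the identity. Choose $S=\sum_{i=1}^P\delta^iS_i$ so that, as polynomials in $\delta$,
\begin{equation}\label{eq:recursion}
\sum_{l=1}^P\frac{m\mu_{2l}}{(2l)!}\,\mathcal L_l(S^l)\equiv\sum_{i=1}^P\delta^iR_i\pmod{\delta^{P+1}}.
\end{equation}
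The coefficient of $\delta^i$ on the left is $\frac12m\mu_2S_i$ plus terms involving only $S_1,\ldots,S_{i-1}$. So \eqref{eq:recursion} determines tempered functions $S_i$ recursively, and $S_1=2R_1/(m\mu_2)$ is bounded away from zero. For large $N$ we then have $S\geq\delta/C$ on $[-2T,2T]$.

Put $A(y)=\sqrt{S(y)}\,\alpha_0(y/T)$, where $\alpha_0\in C_c^\infty(-2,2)$ equals one on $[-1,1]$. Then $A/\sqrt\delta$ is tempered. Define
\[
F_\xi(x)=g(y)+A(y)g'(y)Z(y,\omega).
\]
For large $N$ this is a density, because $|Ag'|\leq g/2$ and $\mu$ has mean zero.

\smallskip
\emph{Step 4: an exact rearrangement.} Call a function $\eta(y,z)$ on $\R\times[-1,1]$ \emph{small} if it vanishes for $|y|\geq2T$ and, for all $i,j\geq0$,
\[
|\partial_y^i\partial_z^j\eta|\leq C\delta^{\max\{1,j\}/2}\langle y\rangle^C,\qquad C=C(i,j).
\]
Then $y\mapsto y+\eta(y,z)$ is an increasing diffeomorphism for large $N$. By the chain rule, inverses and compositions of such maps have the same form.

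Define $w(y,z)$ by
\[
g(w(y,z))=g(y)+zA(y)g'(y).
\]
Then $w(y,z)=y+\varrho(y,zA(y))$, where $\varrho(y,t)$ solves $\int_0^\varrho g'(y+u)/g'(y)\,du=t$. Since $\log|g'|$ has bounded derivatives, $\varrho$ has bounded derivatives of all orders on a strip $|t|\leq t_0$, and $\varrho(y,0)=0$. Thus $w(y,z)-y$ is small.

Let $\bar y(\cdot,z)$ be the inverse of $w(\cdot,z)$, and put
\[
\tau(w)=\frac1m\log\int e^{m\bar y(w,z)}\,\mu(dz),\qquad f_\xi(x)=g^\delta\big(\tau(w(y,Z(y,\omega)))\big).
\]
The function $\tau(w)-w$ is also small. The inequality $f_\xi>g^\delta(\tau(w))$ is equivalent to $y<\bar y(w,Z(y,\omega))$. By Step 2,
\[
|\{f_\xi>g^\delta(\tau(w))\}|=mV_m\int e^{my}\,\mu\{z:y<\bar y(w,z)\}\,dy=V_me^{m\tau(w)}.
\]
This is the volume of $\{g^\delta>g^\delta(\tau(w))\}$. Hence $f_\xi$ is a rearrangement of $g^\delta$ for every $\xi$.

\smallskip
\emph{Step 5: $f_\xi$ is close to $F_\xi$.} Lagrange's inversion formula states that if $t=t'+za(t')$, then for $n\geq1$ the $n$th Taylor coefficient of $V(t')$ at $z=0$ is
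\[
\frac{(-1)^n}{n!}\,\partial_t^{n-1}\left[a(t)^nV'(t)\right].
\]
This is an identity between finitely many derivatives, so it holds for smooth $a$ and $V$. Apply it with $t=g(w)$, $a(g(y))=A(y)g'(y)$ and $V(g(y))=e^{my}$. For $|w|<T$, the coefficient of $z^{2l}$ in $e^{m\bar y(w,z)}$ is then
\[
\frac m{(2l)!}\,\mathcal D^{2l-1}\left[S^l(g')^{2l-1}e^{mw}\right].
\]
Expand to order $2P+1$ in $z$ and integrate against the symmetric law $\mu$. As $\bar y-w$ is small, \eqref{eq:operators} and \eqref{eq:recursion} give
\begin{align*}
e^{m(\tau(w)-w)}&=1+\varpi^{-1}\Big(\varpi\sum_{l=1}^P\frac{m\mu_{2l}}{(2l)!}\,\mathcal L_l(S^l)\Big)'+O(\delta^{P+1}T^C)\\
&=1+\sum_{i=1}^P\delta^iQ_i(w)+O(\delta^{P+1}T^C).
\end{align*}
By \eqref{eq:target} and the choice of $P$, $\tau-\sigma=o(1/N)$ uniformly on $(-T,T)$.

Since $F_\xi=g^\delta(\sigma(w(y,Z)))$ and $\log g^\delta$ is Lipschitz, $f_\xi/F_\xi=1+o(1/N)$ for $|y|\leq T-1$. The mass of $F_\xi$ outside this region is $O(e^{-T/C})=o(1/N)$. Both functions have integral one, so uniformly in $\xi$,
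\begin{equation}\label{eq:close}
\|f_\xi-F_\xi\|_1=o(1/N).
\end{equation}

\smallskip
\emph{Step 6: smoothness.} We have $f_\xi=g^\delta(y+\eta(y,Z))$ with $\eta$ small. Each derivative of positive order of $g^\delta$ with respect to $y$ is $O(\min\{e^{2y},e^{-my}\})$. So the Cartesian derivatives of order $r\geq0$ satisfy
\[
|\nabla^r(f_\xi-g^\delta)|\leq C\sqrt\delta\,h^{-r}\langle y\rangle^Ce^{-ry}\min\{e^{2y},e^{-my}\}.
\]
Take $r=0$ and $r=\lfloor\beta\rfloor+1$. Since $3(r-2)<m$, we obtain $\|\nabla^r(f_\xi-g^\delta)\|_p\leq C\sqrt\delta\,h^{-r}$ for $p=2,3$. By \eqref{eq:jackson},
\[
|f_\xi-g^\delta|_{\beta,p}\leq C\sqrt\delta\,h^{-\beta}=C\sqrt{c_1}\,L.
\]
The seminorms of $g$ and $g^\delta$ are bounded by a constant $L_0/2$. For $L\geq L_0$, small $c_1$ and large $N$, both $g$ and all the $f_\xi$ therefore belong to $\mathcal B(\beta,L)$.

\smallskip
\emph{Step 7: the two hypotheses cannot be distinguished.} Let $Z'$ be an independent copy of $Z$. The chi-square divergence of the mixture $\E F_\xi^{\otimes N}$ from $g^{\otimes N}$ satisfies
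\[
1+\chi^2=\E\Big(1+\sum_{j,l}\Delta_{jl}\Big)^N\leq\E\exp\Big(N\sum_{j,l}\Delta_{jl}\Big),
\]
where $\Delta_{jl}$ is the integral of $(Ag')^2g^{-1}ZZ'\,dx$ over the cell $(j,l)$. By Step 2, the $\Delta_{jl}$ are symmetric, and those with $l$ in a fixed residue class modulo $3$ are independent. Moreover,
\[
|\Delta_{jl}|\leq d_{jl}=C\delta h^m\langle lh\rangle^Ce^{mlh}g(lh),\qquad\sum_{j,l}d_{jl}^2\leq C\delta^2h^m.
\]
H\"older's inequality over the three classes and Hoeffding's lemma give
\[
1+\chi^2\leq\exp(CN^2\delta^2h^m)=\exp(Cc_1^2).
\]
With \eqref{eq:close}, the total variation distance between $\E f_\xi^{\otimes N}$ and $g^{\otimes N}$ is at most $1/2$ for small $c_1$ and large $N$. The two shapes differ by $s\delta$. Under one of the two laws, every estimator therefore errs by at least $s\delta/2$ with probability at least $1/4$. This proves the theorem with $c_0=sc_1/2$. \qed

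\begin{remark}
For $\beta>1$, the densities $f_\xi$ arise from model \eqref{eq:model} with smooth $\Phi$. In this case $\sqrt\delta\,h^{-1}T^C\to0$, so $(y,\omega)\mapsto(y+\eta(y,Z(y,\omega)),\omega)$ is a diffeomorphism. By Step 4, it carries Lebesgue measure to a measure whose density has mean one on each sphere. Moser's construction \cite{moser} gives diffeomorphisms of the spheres, smooth in the radius and equal to the identity where this density is one, which restore the uniform law. The composition $\Psi$ preserves volume, and $f_\xi=g^\delta\circ\Psi$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bcd} H.~Bahouri, J.-Y.~Chemin and R.~Danchin. \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.

\bibitem{bs} T.~B.~Berrett and R.~J.~Samworth. Efficient functional estimation and the super-oracle phenomenon. \emph{Ann. Statist.}, 51:668--690, 2023.

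\bibitem{bsy} T.~B.~Berrett, R.~J.~Samworth and M.~Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.}, 47:288--318, 2019.

\bibitem{bickel} P.~J.~Bickel. On adaptive estimation. \emph{Ann. Statist.}, 10:647--671, 1982.

\bibitem{bkrw} P.~J.~Bickel, C.~A.~J.~Klaassen, Y.~Ritov and J.~A.~Wellner. \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press, 1993.

\bibitem{bickelritov} P.~J.~Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a Ser. A}, 50:381--393, 1988.

\bibitem{birge} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.}, 23:11--29, 1995.

\bibitem{celms} M.~S.~Cadirci, D.~Evans, N.~Leonenko, V.~Makogin and O.~Seleznjev. Statistical tests based on R\'enyi entropy estimation. arXiv:2502.08654, 2025.

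\bibitem{cels} M.~S.~Cadirci, D.~Evans, N.~Leonenko and O.~Seleznjev. Statistical tests based on R\'enyi entropy estimation. arXiv:2106.00453, 2021.

\bibitem{chamberlain} G.~Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics}, 34:305--334, 1987.

\bibitem{dinh} L.~Dinh, D.~Krueger and Y.~Bengio. NICE: non-linear independent components estimation. arXiv:1410.8516, 2014.

\bibitem{gine} E.~Gin\'e and R.~Nickl. A simple adaptive estimator of the integrated square of a density. \emph{Bernoulli}, 14:47--61, 2008.

\bibitem{hansen} L.~P.~Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica}, 50:1029--1054, 1982.

\bibitem{johnson} O.~Johnson and C.~Vignat. Some results concerning maximum R\'enyi entropy distributions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 43:339--351, 2007.

\bibitem{kallberg} D.~K\"allberg, N.~Leonenko and O.~Seleznjev. Statistical inference for R\'enyi entropy functionals. arXiv:1103.4977, 2011.

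\bibitem{kerk} G.~Kerkyacharian and D.~Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.}, 24:485--507, 1996.

\bibitem{laurent} B.~Laurent. Efficient estimation of integral functionals of a density. \emph{Ann. Statist.}, 24:659--681, 1996.

\bibitem{lps} N.~Leonenko, L.~Pronzato and V.~Savani. A class of R\'enyi information estimators for multidimensional densities. \emph{Ann. Statist.}, 36:2153--2182, 2008. Correction, 38:3837--3838, 2010.

\bibitem{lepski} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem{ley} C.~Ley and A.~Neven. Efficient inference about the tail weight in multivariate Student $t$ distributions. arXiv:1305.4792, 2013.

\bibitem{moser} J.~Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120:286--294, 1965.

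\bibitem{py} M.~D.~Penrose and J.~E.~Yukich. Laws of large numbers and nearest neighbor distances. In \emph{Advances in Directional and Linear Statistics}. Physica-Verlag, 2011. Numbering as in arXiv:0911.0331.

\bibitem{song} K.-S.~Song. R\'enyi information, loglikelihood and an intrinsic distribution measure. \emph{J. Statist. Plann. Inference}, 93:51--69, 2001.

\bibitem{tchetgen} E.~Tchetgen, L.~Li, J.~Robins and A.~van der Vaart. Minimax estimation of the integral of a power of a density. \emph{Statist. Probab. Lett.}, 78:3307--3311, 2008.

\end{thebibliography}

\end{document}
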